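# Global optimality from the first-order system of the Scholtes relaxation in pessimistic bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Scholtes relaxation turns a pessimistic bilevel program with a convex follower into a min–max problem whose inner problem is nonconvex. The convergence theory of the method requires this inner problem to be solved globally, whereas implementations only solve a first-order system. Benchouk, Jolaoso, Nachi and Zemkoho left open when the second can replace the first. We answer this question for analytic data, a follower with explicit bounds, and a leader's objective that is concave, or just pseudoconcave, on the follower's solution set. We prove that every solution of the first-order system maximizes the inner problem globally up to an error $O(t^\theta)$, where $t$ is the relaxation parameter. The system is solvable for every $t>0$, and the least objective value among its solutions converges to the pessimistic optimal value. Every strict local minimizer of the closed pessimistic value function is a limit of solutions. For convex leader constraints, a smooth path leads from an explicit starting point to such asymptotically worst-case responses. No uniqueness, semicontinuity or complementarity-type constraint qualification is assumed. The results fail for $C^\infty$ data, without explicit bounds, and for two other standard relaxations. Moreover, solving the relaxed problem exactly is $\Sigma_2^p$-hard for linear data and arbitrarily small $t$.

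## 1 Introduction

This paper is concerned with the pessimistic bilevel program

$$\min_{x\in X}\ \varphi_p(x):=\max_{y\in S(x)}F(x,y). \tag{P$_p$}$$

The leader chooses $x$ in $X:=\{x\in\mathbb R^n\mid G(x)\le0\}$, and the follower answers with a point of

$$S(x):=\operatorname*{arg\,min}_{y\in K(x)}f(x,y),\qquad K(x):=\{y\in\mathbb R^m\mid g(x,y)\le0\}.$$

Here $G$ has $p$ components, $g$ has $q$ components, and the follower's problem is convex. Since $S(x)$ may have many elements, $\varphi_p$ may jump, and the optimal value $v:=\inf_X\varphi_p$ need not be attained.

Write $L:=f+u^\top g$, $\mathcal L:=\nabla_yL$, $H:=\nabla^2_{yy}L$ and $s:=-g(x,y)$. Benchouk, Jolaoso, Nachi and Zemkoho [2] apply the relaxation of Scholtes [18] to the follower's Karush–Kuhn–Tucker (KKT) conditions. For $t>0$, this gives

$$\min_{x\in X}\ \psi_p^t(x):=\max_{(y,u)\in\mathcal D^t(x)}F(x,y), \tag{KKT$_t$}$$

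$$\mathcal D^t(x):=\{(y,u)\mid \mathcal L(x,y,u)=0,\ u\ge0,\ s\ge0,\ u_is_i\le t,\ i=1,\dots,q\}.$$

We denote its optimal value by $v_t$. The first-order system of this problem [2, Section 4], which we call $(\mathrm S_t)$, consists of $\mathcal L=0$ and

$$\nabla_xF+\nabla G^\top\alpha+\nabla_x\mathcal L^\top\beta-\sum_i(\gamma_i-\delta_iu_i)\nabla_xg_i=0, \tag{1.1}$$

$$\nabla_yF+H\beta-\sum_i(\gamma_i-\delta_iu_i)\nabla_yg_i=0, \tag{1.2}$$

$$\nabla_yg_i^\top\beta=\delta_is_i-\mu_i,\qquad i=1,\dots,q, \tag{1.3}$$

$$0\le\alpha\perp-G\ge0,\quad 0\le\gamma\perp s\ge0,\quad 0\le\mu\perp u\ge0,\quad 0\le\delta_i\perp t-u_is_i\ge0. \tag{1.4}$$

A solution $(x,y,u,\alpha,\beta,\gamma,\mu,\delta)$ will be called a *root*. The system can be written as a square system of equations, which leads to the following method.

> **Algorithm 1** (Scholtes method based on roots)
>
> **Step 0.** Pick $t_0>0$ and put $k:=0$.
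>
> **Step 1.** Compute a root of $(\mathrm S_{t_k})$.
>
> **Step 2.** Pick $t_{k+1}\in(0,t_k)$, increase $k$, and return to Step 1.

This is what is implemented in [2], but the theory there concerns something stronger. A stationary point in the sense of [2] is a root that also satisfies

$$F(x,y)=\psi_p^t(x). \tag{1.5}$$

Condition (1.5) says that the response $y$ is a worst one. It asks for a global maximizer over the nonconvex set $\mathcal D^t(x)$, and the computations omit it. The question of when roots lead to (1.5) is left open in [2, Sections 5 and 6]. Without an answer, nothing prevents the method from returning the response that is best for the leader.

Our main result is that, for some $C,\theta>0$ and all $t\in(0,1]$,

$$0\le\psi_p^t(x)-F(x,y)\le Ct^\theta\ \text{ at every root},\qquad\Big|\min_{\text{roots of }(\mathrm S_t)}F(x,y)-v\Big|\le Ct^\theta. \tag{1.6}$$

Thus the value of (P$_p$), which is defined by three nested optimization problems, can be read off from the roots of one system of equations.

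The closest earlier results are those of [2,3]. They give convergence of global solutions of (KKT$_t$) when $\varphi_p$ is lower semicontinuous. They also give C-stationarity, in the sense of [6], for limits of points satisfying (1.5), under qualification conditions and an assumption on the convergence of the inner solution sets.

Other approaches work with the values of $f$ instead of the KKT conditions. These include Molodtsov's perturbation (see [13]), the reformulations in [12,15,19,22], and the penalty methods in [4,21]. When $F$ is concave in $y$, the maximization in the reformulations is a convex problem, so the question above does not arise. Stein and Zemkoho [19] caution that methods which approximate $\varphi_p$, including that of [2], may compute points that are at best optimistic solutions. For programs with complementarity constraints, the known convergence theorems yield C- or M-stationarity [9,18]. These conditions do not imply (1.5), even approximately (Example 6.3). We know of no earlier global optimality result for the roots of $(\mathrm S_t)$.

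The contributions of the paper are the following.

1. Every root, including an inexact one, is nearly a global maximizer of the inner problem. For polynomial followers, the error has an explicit a posteriori bound (Section 3).
2. Roots exist for all $t>0$. They recover the optimal value and the strict local solutions of (P$_p$), after closure if $\varphi_p$ jumps (Section 4).
3. For convex leader constraints, the smoothed system has a solution path that starts at a known point and continues to $t=0$ (Section 5).
4. The hypotheses cannot be dropped, (1.5) itself can fail for all small $t$, and enforcing it is NP-hard (Section 6).

Section 2 collects the assumptions and tools, and Section 7 concludes. Two technical proofs are deferred to the appendices.

## 2 Basic mathematical tools and preliminary analysis

All data are twice continuously differentiable. We assume (H1) and (H2) throughout, and (H3) and (H4) where stated.

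- **(H1)** $X$ is nonempty and compact, and the Mangasarian–Fromovitz constraint qualification (MFCQ) for $G\le0$ holds at each of its points.
- **(H2)** For $i\le q_0$, we have $g_i(x,y)=a_i^\top y-b_i$, and these constraints define a bounded polyhedron $Y$ of diameter $R$. For each $x\in X$, the functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex on $Y$, and $g(x,\hat y)<0$ for some $\hat y$.
- **(H3)** $F,f,g$ are real analytic near $X\times Y$, and $G$ is real analytic near $X$.
- **(H4)** For each $x\in X$ and all $y,z\in S(x)$, the inequality $\nabla_yF(x,y)^\top(z-y)\le0$ implies $F(x,z)\le F(x,y)$.

If the sets $K(x)$ are uniformly bounded, the first part of (H2) can be arranged by appending a large box to the constraints. This does not change (P$_p$). Assumption (H4) holds if $F$ is concave in $y$, and also if the response is unique. Some such assumption is unavoidable: for $f=0$ and data independent of $x$, every interior critical point of $F$ gives a root.

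A set or function is called *definable* if it belongs to the o-minimal structure $\mathbb R_{\rm an}$. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is closed under Boolean operations and projections. Under (H3), the sets of roots and the value functions considered below are therefore definable. We use three standard facts; see [7].

- **(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.
- **(D2)** A definable function $h:(0,r_0)\to\mathbb R$ either vanishes near $0$ or has the form $h(r)=r^k\tilde h(r^{1/l})$ near $0$. Here $k\in\mathbb Q$, $l\in\mathbb N$, and $\tilde h$ is analytic at $0$ with $\tilde h(0)\ne0$.
- **(D3)** If $A$ is definable and one-dimensional, then $\operatorname{cl}A\setminus A$ is finite.

Put $Dh:=r\,h'(r)$. By (D2), as $r\downarrow0$,

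$$Dh=(k+o(1))\,h,\qquad\text{and}\qquad Dh\to0\ \text{ if $h$ is bounded}. \tag{2.1}$$

Moreover, $h(r)\to0$ implies $h(r)=O(r^\theta)$ for some $\theta>0$.

By (H2), $S(x)$ is the projection of $\mathcal D^0(x)$, so $\psi_p^0=\varphi_p\le\psi^t_p$. The next lemma is standard. For the weighted centres in (iii), see, e.g., [14].

**Lemma 2.1.**

(i) *If $x\in X$, $(y,u)\in\mathcal D^t(x)$ and $z\in K(x)$, then $f(x,y)\le f(x,z)+qt$. For each $T$, the set of $(t,x,y,u)$ with $0\le t\le T$, $x\in X$ and $(y,u)\in\mathcal D^t(x)$ is compact.*

(ii) *The function $(t,x)\mapsto\psi_p^t(x)$ is upper semicontinuous, and $v_t\downarrow v$ as $t\downarrow0$.*

(iii) *For $x\in X$ and $w\in\mathbb R^q_{++}$, exactly one pair $(y,u)=(y(x,w),u(x,w))$ satisfies $\mathcal L=0$, $s>0$ and $u_is_i=w_i$ for all $i$. It is continuous in $(x,w)$, and analytic under* (H3).

*Proof.* (i) The point $y$ minimizes $L(x,\cdot,u)$ on $Y$. Hence

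$$f(x,y)-qt\le L(x,y,u)\le f(x,z)+u^\top g(x,z),$$

which gives the first claim. By compactness, there is $\sigma>0$ such that each $x\in X$ has a point $z\in Y$ with $g_i(x,z)\le-\sigma$ for all $i$. This choice of $z$ bounds $u$. Closedness is clear.

(ii) Upper semicontinuity follows from (i). Since $\psi^t_p(x)$ is monotone in $t$, we get $\psi_p^t(x)\downarrow\varphi_p(x)$, and hence $v_t\downarrow v$.

(iii) The conditions say that $y$ is a critical point of $f-\sum_iw_i\log s_i$ on $\{s>0\}$. This function tends to $+\infty$ at the boundary. Its Hessian is positive definite, because the $a_i$ span $\mathbb R^m$. So the critical point exists and is unique, and the implicit function theorem applies. ∎

The next lemma compares the curvature at one point with the growth over a whole segment. It rests on a Bernstein inequality for analytic families, of the kind established in [8,17]. A proof is given in Appendix A.

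**Lemma 2.2.** *Under* (H3), *there is $\kappa>0$ such that, for $h\in\{f,g_1,\dots,g_q\}$, $x\in X$ and $y,z\in Y$,*

$$(z-y)^\top\nabla^2_{yy}h(x,y)(z-y)\le\kappa\big[h(x,z)-h(x,y)-\nabla_yh(x,y)^\top(z-y)\big]. \tag{2.2}$$

*If $f$ and $g$ are polynomials of degree at most $k$ in $y$, then* (2.2) *holds with $\kappa=16k^2$, without* (H3).

## 3 Computing worst-case responses

We allow inexact solutions. An *$(\varepsilon,N)$-root* of $(\mathrm S_t)$ satisfies $\mathcal L=0$, (1.3) and the sign conditions in (1.4), together with the following:

- all complementarity products in (1.4) are at most $\varepsilon$;
- the left side of (1.2) has norm at most $\varepsilon$;
- the left side of (1.1) has norm at most $N$.

Fischer–Burmeister smoothing, as used in [2], sets each product equal to $\varepsilon$ and so produces $(\varepsilon,0)$-roots. The constant $N$ need not be small.

**Theorem 3.1.** *Assume* (H3) *and fix $N\ge0$. There are $C,\theta>0$ such that, for all $t\in(0,1]$ and $\varepsilon\in[0,1]$, every $(\varepsilon,N)$-root of $(\mathrm S_t)$ satisfies*

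$$\max_{(z,u')\in\mathcal D^t(x)}\nabla_yF(x,y)^\top(z-y)\le C(t+\varepsilon)^\theta. \tag{3.1}$$

*If* (H4) *holds as well, then*

$$\varphi_p(x)\le\psi_p^t(x)\le F(x,y)+C(t+\varepsilon)^\theta. \tag{3.2}$$

The proof has two steps. We first bound the optimality gap in terms of the single number $t\max_i\delta_i$. We then show that this number tends to zero, although the multipliers may be unbounded.

**Proposition 3.2.** *Let $x\in X$, $(y,u)\in\mathcal D^t(x)$ and $c\in\mathbb R^m$. Let $\beta$ and $\gamma,\mu,\delta\ge0$ satisfy* (1.3), $\gamma_is_i\le\varepsilon$, $\mu_iu_i\le\varepsilon$, *and*

$$c+H\beta-\sum_i(\gamma_i-\delta_iu_i)\nabla_yg_i=0. \tag{3.3}$$

*Put $\Delta:=\max_i\delta_i$ and $M:=R\|c\|+2q\varepsilon$. Then*

$$\|\beta\|\le R\Delta,\qquad\beta^\top H\beta+\sum_i\delta_i^2u_is_i\le M\Delta. \tag{3.4}$$

*If* (2.2) *holds, then every $(z,u')\in\mathcal D^t(x)$ satisfies*

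$$c^\top(z-y)\le q\varepsilon+2q\,t\Delta+\sqrt{2\kappa qM\,t\Delta}. \tag{3.5}$$

*Proof.* For $i\le q_0$, equation (1.3) gives $a_i^\top\beta\le\Delta(b_i-a_i^\top y)$. If $\Delta>0$, this says $y+\beta/\Delta\in Y$. If $\Delta=0$, then $\beta$ is a recession direction of $Y$, so $\beta=0$. In both cases $\|\beta\|\le R\Delta$.

Multiplying (3.3) by $\beta$ and using (1.3), we obtain

$$\beta^\top H\beta=-c^\top\beta+\sum_i(\gamma_i-\delta_iu_i)(\delta_is_i-\mu_i)\le R\|c\|\Delta+2q\varepsilon\Delta-\sum_i\delta_i^2u_is_i.$$

This proves (3.4).

Now let $d:=z-y$. Lemma 2.1(i), applied to $(z,u')$, gives $f(x,z)-f(x,y)\le qt$. Multiplying (3.3) by $d$ yields

$$c^\top d=\sum_i\gamma_i\nabla_yg_i^\top d-\sum_i\delta_iu_i\nabla_yg_i^\top d-\beta^\top Hd. \tag{3.6}$$

We bound the three terms in turn. By convexity,

$$\ell_i:=s_i-\nabla_yg_i^\top d\ge-g_i(x,z)\ge0.$$

Hence the first term is at most $\sum_i\gamma_is_i\le q\varepsilon$. Using $\mathcal L=0$ and the convexity of $f$, we find for the second term

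$$\sum_i\delta_iu_i(\ell_i-s_i)\le\Delta\sum_iu_i\ell_i=\Delta\big(u^\top s+\nabla_yf^\top d\big)\le2qt\Delta.$$

For the third term, add the inequalities (2.2) with weights $1,u_1,\dots,u_q$. Since $\mathcal L=0$,

$$d^\top Hd\le\kappa\big[L(x,z,u)-L(x,y,u)\big]\le\kappa\big[f(x,z)-f(x,y)+u^\top s\big]\le2\kappa qt.$$

The matrix $H$ is symmetric and positive semidefinite. The Cauchy–Schwarz inequality and (3.4) therefore give $|\beta^\top Hd|\le\sqrt{M\Delta\cdot2\kappa qt}$. ∎

If $F$ is concave in $y$, then (3.5) with $c=\nabla_yF$ bounds $\psi_p^t(x)-F(x,y)$. For a polynomial follower, every quantity in this bound is known once the root has been computed.

**Corollary 3.3.** *Let $t>0$. If $\mathcal L=0$ and* (1.1)–(1.4) *hold with $F$ replaced by $0$, then $(\alpha,\beta,\gamma,\mu,\delta)=0$.*

*Proof.* Apply (3.4) with $c=0$ and $\varepsilon=0$. Since $u_is_i=t$ whenever $\delta_i>0$, we get $\delta=0$. Then $\beta=0$ by (3.4), and $\mu=0$ by (1.3). For a Slater point $\hat y$, equation (1.2) now gives

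$$0=\sum_i\gamma_i\nabla_yg_i^\top(\hat y-y)\le\sum_i\gamma_ig_i(x,\hat y),$$

so $\gamma=0$. Finally, $\alpha=0$ by (1.1) and (H1). ∎

For the second step, note that $\sum_i\delta_i$ is formally the derivative of $F$ with respect to $t$ along a branch of roots. A bounded function cannot have a derivative of order $1/t$ near $0$. A related use of the Łojasiewicz inequality, to control products of multipliers and constraint values, appears in [1].

**Proposition 3.4.** *Assume* (H3) *and fix $N$. Along any sequence of $(\varepsilon,N)$-roots of $(\mathrm S_t)$ with $t+\varepsilon\to0$, we have $t\sum_i\delta_i\to0$.*

*Proof.* Suppose not. Then, for some $c_0>0$, there are such roots with $t\sum_i\delta_i\ge c_0$ and $t+\varepsilon$ arbitrarily small. By (D1), there is a definable curve of them, with parameter $r=t+\varepsilon\in(0,r_0)$. By (D2), it is differentiable for small $r$. Consider the Lagrangian

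$$\Lambda:=F+\alpha^\top G+\beta^\top\mathcal L+\gamma^\top s+\mu^\top u+\sum_i\delta_i(t-u_is_i).$$

Its gradient in $\xi:=(x,y,u)$ consists of the residuals of (1.1)–(1.3), so it is bounded along the curve. By Lemma 2.1(i), $\xi$ is bounded too. Thus $D\xi\to0$ by (2.1), and $\nabla_\xi\Lambda^\top D\xi\to0$. On the other hand, $\mathcal L$ vanishes along the curve, so the chain rule gives

$$\nabla_\xi\Lambda^\top D\xi=DF+\alpha^\top DG+\gamma^\top Ds+\mu^\top Du+\sum_i\delta_iD(t-u_is_i)-\Big(\sum_i\delta_i\Big)Dt.$$

Since $F$ is bounded, $DF\to0$. By (2.1), $|\gamma_iDs_i|=O(\gamma_is_i)=O(\varepsilon)$. The same argument applies to the other three families of complementarity terms. Hence $(\sum_i\delta_i)Dt\to0$.

But $0<t\le r$, so $Dt=(k+o(1))t$ with $k\ge1$. This contradicts $t\sum_i\delta_i\ge c_0$. ∎

*Proof of Theorem 3.1.* Take any sequence of $(\varepsilon,N)$-roots with $t+\varepsilon\to0$. Equation (3.3) holds with a vector $c$ satisfying $\|c-\nabla_yF\|\le\varepsilon$. Lemma 2.2 and Propositions 3.2 and 3.4 show that the left side of (3.1), which is nonnegative, tends to $0$.

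Now assume (H4), and let $(z,u')\in\mathcal D^t(x)$ attain $\psi^t_p(x)$. By Lemma 2.1(i), every subsequence has a further subsequence along which $(x,y,z)\to(\bar x,\bar y,\bar z)$ with $\bar y,\bar z\in S(\bar x)$. We have just shown that

$$\nabla_yF(\bar x,\bar y)^\top(\bar z-\bar y)\le0.$$

So $F(\bar x,\bar z)\le F(\bar x,\bar y)$ by (H4). Hence the nonnegative gap $\psi_p^t(x)-F(x,y)$ tends to $0$.

For either of the two gaps, let $\omega(r)$ be its supremum over all $(\varepsilon,N)$-roots with $t+\varepsilon\le r$, and $0$ if there are none. The function $\omega$ is definable, bounded on $(0,2]$, and tends to $0$ with $r$. By (D2), $\omega(r)\le Cr^\theta$. ∎

**Remark 3.5.** Theorem 3.1 does not use the sign of $\alpha$. Applied to $-F$, it therefore covers the classical Scholtes method for the optimistic problem. If $F$ is convex in $y$, every KKT point of $\min\{F(x,y)\mid x\in X,\ (y,u)\in\mathcal D^t(x)\}$ satisfies $F(x,y)\le\min_{z\in S(x)}F(x,z)+Ct^\theta$.

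## 4 Computing global and local optimal solutions

We now show that there are enough roots. This does not follow from minimizing $\psi_p^t$. At a kink of $\psi^t_p$, the optimality condition combines several inner maximizers, whereas a root contains only one. We use instead a deformation argument in the style of the saddle point theorem [16]. The proof is in Appendix B.

**Lemma 4.1.** *Let $F$ and $c_1,\dots,c_l$ be $C^1$ functions of $z=(x,\xi)\in\mathbb R^n\times\mathbb R^k$, and let $E:=\{z\mid G(x)\le0,\ c(z)\le0\}$ be compact. Suppose that a continuous map $\sigma$ satisfies $(x,\sigma(x))\in E$ for all $x\in X$. Let $G(x^0)<0$, and put*

$$b:=\max\{F(x^0,\xi)\mid(x^0,\xi)\in E\}.$$

*Then there are $z\in E$ with $F(z)\le b$ and a nonzero vector $(\lambda_0,\alpha,\lambda)\ge0$ such that, at $z$,*

$$\lambda_0\nabla F+\sum_j\alpha_j\nabla G_j-\sum_i\lambda_i\nabla c_i=0,\qquad\alpha^\top G=\lambda^\top c=0.$$

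The next result needs neither (H3) nor (H4).

**Theorem 4.2.** *For every $t>0$, the set of roots of $(\mathrm S_t)$ is nonempty and compact, and*

$$\nu_t:=\min\{F(x,y)\mid(x,y,\dots)\text{ is a root of }(\mathrm S_t)\}\le v_t.$$

*Proof.* The set of roots is closed, and $(x,y,u)$ is bounded on it. If the multipliers were unbounded, normalizing them and passing to the limit would contradict Corollary 3.3. So the set is compact.

Choose a set $B$ of $m$ indices $i\le q_0$ for which the $a_i$ are linearly independent. The equation $\mathcal L=0$ determines $u_B$ as a $C^1$ function of $x$ and $\xi:=(y,(u_i)_{i\notin B})$. In these coordinates, apply Lemma 4.1 to the constraints $-s_i$, $-u_i$ and $u_is_i-t$. The set $E$ is compact by Lemma 2.1(i). Lemma 2.1(iii) with $w=(t,\dots,t)$ supplies $\sigma$.

For any $x^0$ with $G(x^0)<0$, we obtain a point with $F\le\psi_p^t(x^0)$ and nonnegative complementary multipliers, not all zero. At this point, the function

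$$\lambda_0F+\alpha^\top G+\gamma^\top s+\mu^\top u+\sum_i\delta_i(t-u_is_i)$$

is stationary on the manifold $\{\mathcal L=0\}$. Lagrange's rule gives $\beta$ such that (1.1)–(1.4) hold with $\lambda_0F$ in place of $F$. By Corollary 3.3, $\lambda_0>0$, and division by $\lambda_0$ gives a root.

Thus $\nu_t\le\psi_p^t$ on $\{G<0\}$. This set is dense in $X$ by (H1), and $\psi^t_p$ is upper semicontinuous. Hence $\nu_t\le v_t$. ∎

Let $\bar\varphi_p(x):=\liminf_{X\ni x'\to x}\varphi_p(x')$, with $x'=x$ allowed, be the lower semicontinuous hull of $\varphi_p$. Its minimum on $X$ is $v$. We can now complete the proof of (1.6).

**Theorem 4.3.** *Assume* (H3) *and* (H4). *There are $C,\theta>0$ such that $|\nu_t-v|\le Ct^\theta$ for all $t\in(0,1]$. If a root with leader's component $x^t$ attains $\nu_t$, then*

$$v\le\varphi_p(x^t)\le v+Ct^\theta.$$

*As $t\downarrow0$, every cluster point of $(x^t)$ minimizes $\bar\varphi_p$. It solves* (P$_p$) *if $\varphi_p$ is lower semicontinuous there.*

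*Proof.* Theorems 3.1 and 4.2 give

$$v\le\varphi_p(x^t)\le\nu_t+Ct^\theta\le v_t+Ct^\theta.$$

The function $t\mapsto v_t-v$ is definable and bounded, and it tends to $0$ by Lemma 2.1(ii). So it is $O(t^{\theta'})$ for some $\theta'>0$. Both estimates follow after changing the constants. A cluster point $\bar x$ satisfies $\bar\varphi_p(\bar x)\le\lim\varphi_p(x^t)=v$. ∎

**Theorem 4.4.** *Assume* (H3) *and* (H4), *and let $\bar x$ be a strict local minimizer of $\bar\varphi_p$ on $X$. For all small $t>0$, there are roots of $(\mathrm S_t)$ such that*

$$x^t\to\bar x,\qquad\varphi_p(x^t)\to\bar\varphi_p(\bar x),\qquad F(x^t,y^t)\to\bar\varphi_p(\bar x).$$

*Proof.* Append the constraint $\|x-\bar x\|^2\le\rho^2$ to $G$, and call the new feasible set $X_\rho$. We first check (H1) for small $\rho$. Choose $d^0$ with $\|d^0\|=1/2$ and $\nabla G_j(\bar x)^\top d^0<0$ for all $j$ active at $\bar x$. For $x\in X$ with $\|x-\bar x\|=\rho$, put

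$$d:=(\bar x-x)/\rho+d^0.$$

Then $(x-\bar x)^\top d\le-\rho/2$. If $G_j(x)=0$ and $\rho$ is small, then $G_j(\bar x)=0$ as well. Hence $\nabla G_j(x)^\top(\bar x-x)=O(\rho^2)$, and so $\nabla G_j(x)^\top d<0$. Thus MFCQ holds on $X_\rho$.

Take $\rho$ so small that $\bar x$ is also the only minimizer of $\bar\varphi_p$ on $X_\rho$. Then $\inf_{X_\rho}\varphi_p=\bar\varphi_p(\bar x)$. Theorem 4.3 gives roots for the problem on $X_\rho$ such that both $\varphi_p(x^t)$ and $F(x^t,y^t)$ tend to this value. Any cluster point $\hat x$ satisfies $\bar\varphi_p(\hat x)\le\bar\varphi_p(\bar x)$, so $\hat x=\bar x$. For small $t$, the added constraint is therefore inactive and its multiplier vanishes. ∎

Every local solution $\bar x$ of (P$_p$) is a local minimizer of $\bar\varphi_p$. Applying Theorem 4.4 to $F+\|x-\bar x\|^2$ shows that $\bar x$ is a limit of $(0,N_t)$-roots with $N_t=2\|x^t-\bar x\|\to0$. This is a necessary optimality condition that involves only one response of the follower.

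**Example 4.5.** Take the running example of [2]: $X=[-1,1]$, $K(x)=[0,1]$, $F=x+y$ and $f=xy$. Then $\varphi_p(x)=x$ for $x>0$, and $\varphi_p(x)=x+1$ for $x\le0$. There are roots with $x^t=y^t=\sqrt t$, and it is shown in [2] that the convergence theorem there does not apply to them. They are roots of the kind provided by Theorem 4.4 at $\bar x=0$. Although $y^t$ tends to the best response at $0$, each $y^t$ is a worst response in the relaxed problem at $x^t$, and $\varphi_p(x^t)\to\bar\varphi_p(0)=0$.

## 5 Practical implementation by path following

We next show that smoothed roots can be reached without an initial guess and without any global maximization. The key is Lemma 2.1(iii). In the coordinates $\omega_i:=u_is_i/t$, the part of $\mathcal D^t(x)$ where all inequalities are strict becomes the fixed cube $(0,1)^q$.

For $\lambda\ge0$, put $t(\lambda):=(1+\lambda)^{-1/2}$. Given weights $\pi\in\mathbb R^p_{++}$ and $\varrho\in\mathbb R^q_{++}$, define on $\Omega:=\{G<0\}\times(0,1)^q$

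$$\Pi(x,\omega;\lambda):=\lambda F\big(x,y(x,t(\lambda)\omega)\big)-\sum_j\pi_j\log(-G_j(x))+\sum_i\big[\varrho_i\log\omega_i+\log(1-\omega_i)\big].$$

The following theorem uses the probability-one homotopy technique of [5].

**Theorem 5.1.** *Assume* (H3). *Suppose that the $G_j$ are convex and that their gradients span $\mathbb R^n$ at each point of $X$, as is the case for a polytope. For almost every $(\pi,\varrho)$, the following hold.*

(i) *The equation $\nabla_{x,\omega}\Pi=0$ has exactly one solution with $\lambda=0$. From it starts a smooth curve of solutions, along which the Jacobian in $(x,\omega,\lambda)$ has full rank and $\lambda\to\infty$.*

(ii) *The points of the curve with $\lambda>0$ give $(\varepsilon,0)$-roots of $(\mathrm S_{t(\lambda)})$ with $\varepsilon=O(1/\lambda)$, and $(x,y,u)$ converges along the curve.*

(iii) *Under* (H4), $\psi_p^{t(\lambda)}(x)-F(x,y)=O(\lambda^{-\theta})$ *along the curve, for some $\theta>0$.*

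*Proof.* For $\lambda=0$, the function $\Pi$ separates into a barrier in $x$ with positive definite Hessian and a barrier in $\omega$ with negative definite Hessian. It has one critical point, which is nondegenerate. There, $x$ is the weighted analytic centre of $X$ and $\omega_i=\varrho_i/(1+\varrho_i)$.

Let $\lambda>0$. By Lemma 2.1(iii), $(x,\omega)$ are coordinates on the part of the manifold $\{\mathcal L=0\}$ where all inequalities are strict. Also, $\log\omega_i=\log u_i+\log s_i-\log t$. By Lagrange's rule, a critical point of $\Pi/\lambda$ satisfies (1.1)–(1.3) for some $\beta$, with

$$-\alpha_jG_j=\frac{\pi_j}\lambda,\qquad\gamma_is_i=\mu_iu_i=\frac{\varrho_i}\lambda,\qquad\delta_i(t-u_is_i)=\frac1\lambda. \tag{5.1}$$

So it is an $(\varepsilon,0)$-root with $\varepsilon=O(1/\lambda)$.

The derivative of $\nabla_{x,\omega}\Pi$ with respect to $(\pi,\varrho)$ is surjective, because the $\nabla G_j$ span $\mathbb R^n$. By the parametric Sard theorem, $0$ is a regular value of $\nabla_{x,\omega}\Pi$ for almost every choice of weights. The solution set $\mathcal M\subset\Omega\times[0,\infty)$ is then a one-dimensional manifold with exactly one boundary point.

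We claim that $\lambda$ is a proper function on $\mathcal M$. Let $\lambda$ be bounded, so that $t$ is bounded away from $0$. The multipliers, multiplied by $\lambda$, solve (1.1)–(1.3) for the objective $\lambda F$, and their complementarity products are constant. If they were unbounded, a normalized limit would contradict Corollary 3.3. So they are bounded. By (5.1), the quantities $-G_j$, $s_i$, $u_i$ and $t-u_is_i$ are then bounded away from $0$. Hence $(x,\omega)$ stays in a compact subset of $\Omega$, which proves the claim.

The component of $\mathcal M$ that contains the boundary point is a half-line, because a compact interval would have two endpoints. By properness, $\lambda\to\infty$ along it. This proves (i).

The points $(x,y,u,1/(1+\lambda))$ obtained from $\mathcal M$ form a bounded one-dimensional definable set. The cluster points of the curve have last coordinate $0$, so they lie outside this set and are finite in number by (D3). They also form a connected set, so there is only one. This proves (ii). Finally, (iii) follows from Theorem 3.1. ∎

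For unit weights, (1.1)–(1.3) and (5.1) are the smoothed Fischer–Burmeister form of $(\mathrm S_t)$ with $\varepsilon=1/\lambda$. The curve can therefore be traced in the original variables by a predictor–corrector method.

## 6 Sharpness of the results

We first show that Theorems 3.1 and 4.3 need both analyticity and the explicit bounds. In each example, multipliers that are not specified are zero. Where the data do not depend on $x$, we take $X=[-1,1]$.

**Example 6.1** ($C^\infty$ data). Let $\vartheta$ vanish on $(-\infty,0]$, and let $\vartheta'(\sigma)=e^{-1/\sigma}$ for $\sigma>0$. Take the constraints $-1\le y_1,y_2\le1$ and

$$F=11y_1-7y_2,\qquad f=\vartheta(2y_1-y_2)+\vartheta(2y_2-y_1).$$

Then (H1), (H2) and (H4) hold. Since $(-\tfrac12,-1)\in S(x)$, we have $v\ge\tfrac32$.

For small $\sigma>0$, put $y=(\sigma,\sigma)$ and $t=(1+\sigma)\vartheta'(\sigma)$, and give both lower bounds the multiplier $u_i=\vartheta'(\sigma)$. Then $\mathcal L=0$, and both products $u_is_i$ equal $t$. Let $\delta\in\mathbb R^2$ be the multipliers of these two products. Equation (1.3) holds with $\beta=-(1+\sigma)\delta$ and with $\mu=-\beta$ for the upper bounds. Equation (1.2) becomes

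$$\vartheta''(\sigma)\left[(1+\sigma)\begin{pmatrix}5&-4\\-4&5\end{pmatrix}+\sigma^2I\right]\delta=\begin{pmatrix}11\\-7\end{pmatrix}.$$

As $\sigma\downarrow0$, we get $\vartheta''(\sigma)\delta\to(3,1)$, so $\delta>0$. For every small $t$, we thus have a root with $F=4\sigma\to0<v$.

**Example 6.2** (no explicit bounds). Let $X=[0,1]$ and

$$F=3y_1-4y_2,\qquad f=\tfrac x2\big[(y_1-1)^2+3(y_2-1)^2\big],\qquad g=\tfrac12(\|y\|^2-4).$$

Here $\varphi_p(x)=-1$ for $x>0$ and $\varphi_p(0)=10$, so $v=-1$. For $0<x\le\min\{1,t/2\}$, the choice

$$y=(\tfrac12,\tfrac34),\qquad u=x,\qquad\beta=\tfrac1x(-\tfrac32,1)$$

is a root with $F=-\tfrac32<v$. Appending a redundant box restores (1.6).

The next example shows that (1.6) depends on the form of the Scholtes constraint. It fails for the relaxations in [10,11], which are applied to (P$_p$) in [3] and whose limits have stronger stationarity properties.

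**Example 6.3** (other relaxations). Let $F=y$, $f=0$ and $g=(-y,\,2y-2)$, so that $\varphi_p\equiv1$. For small $t$, consider $y=t$ and $u=(\tfrac32t,\tfrac34t)$. Near this point, both relaxations reduce to

$$u_1=2u_2,\qquad(u_1-t)(y-t)\le0.$$

The point is thus a local maximizer and a KKT point of the relaxed inner problem. It converges to the best response $y=0$, where the multiplier rules of C- and M-stationarity hold with $\beta=0$. By Theorem 3.1, all Scholtes roots satisfy $y\to1$ instead.

Finally, the error term in (3.2) cannot be removed.

**Example 6.4** (failure of the exact condition). Let the follower minimize $e$ subject to $0\le y^+\le e$, $0\le y^-\le e$ and $e\le1$. Let $F=y^++y^-$ and $t<1/3$.

Take $(y^+,y^-,e)=(2t,2t,3t)$, with $u_i=\tfrac12$ for the first four constraints. This is a root, with $\delta_i=2$ for the two sign constraints, $\beta=-4t(1,1,1)$, and $\mu=4t$ for $e\le1$. Its value is $4t$.

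However, $(3t,\tfrac32t,3t)$ is feasible for the inner problem, with $u_i=\tfrac13$ for the two constraints on $y^+$ and $u_i=\tfrac23$ for those on $y^-$. Its value is $\tfrac92t$, so (1.5) fails.

This example can be turned into a hardness proof.

**Theorem 6.5.** *Fix $\eta\in(0,1)$. Consider linear instances of* (P$_p$) *that satisfy* (H1)–(H4) *and $\varphi_p\equiv0$. It is $\Sigma_2^p$-hard to approximate $v_t$ within a factor $q^{1-\eta}$, and NP-hard to approximate $\psi_p^t(x)$ at a given $x$ within this factor. The same instances are hard for every $t\in(0,1/q]$.*

*Proof.* Let $\Phi(\mathsf x,\mathsf y)$ be a formula in conjunctive normal form with at most three literals per clause. It is $\Sigma_2^p$-hard to decide whether some $\mathsf x\in\{0,1\}^n$ makes $\Phi(\mathsf x,\cdot)$ unsatisfiable [20]. We may assume that no clause repeats a variable. After adding a new variable, we may also assume that one clause consists of a single $\mathsf y$-variable.

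Fix an integer $J>12$. Let $X=[0,1]^n$ and $F=y_0$. The follower minimizes $\sum_je_j$ subject to

$$y_j^\pm\ge0,\qquad y_j^\pm\le e_j\ \ (\text{each listed }J\text{ times}),\qquad e_j\le1,\qquad y_0\ge-1,$$

$$y_0\le\sum_{\ell\in\mathcal C}\ell\quad\text{for every clause }\mathcal C.$$

Here the literals $\mathsf x_i,\neg\mathsf x_i,\mathsf y_j,\neg\mathsf y_j$ stand for $x_i,\,1-x_i,\,y_j^+,\,y_j^-$. Assumptions (H1)–(H4) hold. Optimal responses have $e=y^\pm=0$, and the unit clause gives $\varphi_p\equiv0$. Since $q\ge2J$, we have $Jt\le1/2$.

Suppose first that $\Phi(\mathsf x,\cdot)$ is satisfiable for every $\mathsf x$. Given $x\in X$, round it to a nearest binary vector and choose a satisfying $\mathsf y$. Put $y_0=e_j=Jt$. Give the true $\mathsf y$-literals the value $Jt$ and the false ones the value $0$. This point is feasible, since every true literal has value at least $Jt$. For each false $\mathsf y$-literal, give its sign constraint the multiplier $1$, and give each of its $J$ upper bounds the multiplier $1/J$. Then $\mathcal L=0$ and all products are at most $t$. Hence $v_t\ge Jt$.

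Now let $x$ be binary with $\Phi(x,\cdot)$ unsatisfiable, and let $(y,u)\in\mathcal D^t(x)$ with $y_0\ge0$. By the $y_0$-component of $\mathcal L=0$, the clause multipliers sum to the multiplier of $y_0\ge-1$. That multiplier is at most $t$, since its slack is at least $1$. Let $u_j^\pm$ be the multipliers of $y_j^\pm\ge0$. Adding the components of $\mathcal L=0$ for $y_j^+$, $y_j^-$ and $e_j$ gives

$$u_j^++u_j^-\ge1-t\ge\tfrac12.$$

As $u_j^\pm y_j^\pm\le t$, it follows that $\min\{y_j^+,y_j^-\}\le4t$. Define $\mathsf y$ so that all false $\mathsf y$-literals have value at most $4t$. Some clause is false, so $y_0\le12t$. Hence $v_t\le12t$.

The number $q$ is at most $J$ times a constant multiple of the size of $\Phi$. Taking $J$ to be a sufficiently large fixed power of this size gives $J/12>q^{1-\eta}$. Formulas without $\mathsf x$-variables give the claim about $\psi_p^t(x)$. ∎

For linear data, $\varphi_p(x)$ is computed by two linear programs. Thus the relaxation replaces an easy inner problem by an NP-hard one, and Theorem 3.1 shows that this hard problem need not be solved.

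## 7 Conclusion and topics for future work

Under (H1)–(H4), the global condition (1.5) may be omitted from the Scholtes method. Every root gives a bound on the leader's worst-case cost that is valid up to a vanishing error, and the lowest roots solve (P$_p$) in the limit.

Some limitations remain. As with any first-order condition, a root need not be close to a local minimizer in $x$. Finding the lowest root is still a global problem, and the path of Section 5 need not lead to it. The exponent $\theta$ is not explicit, although the a posteriori bound (3.5) is. It would be useful to determine $\theta$ for structured classes, to bound the length of the path, and to test the method numerically with the bounds required by (H2).

## Appendices

### A Proof of Lemma 2.2

For $\chi=(x,y,z)\in X\times Y\times Y$ and $d:=z-y$, put

$$P(\chi,\tau):=d^\top\nabla^2_{yy}h(x,y+\tau d/2)\,d\ge0,\qquad\tau\in[0,1].$$

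We first find $B\ge1$ such that, for all $\chi$,

$$\max_\tau|\partial_\tau P(\chi,\tau)|\le B\max_\tau P(\chi,\tau). \tag{A.1}$$

In the polynomial case, Markov's inequality gives $B=2k^2$.

Assume (H3), and suppose that no such $B$ exists. By (D1), there is a definable curve $\chi(r)$ along which the maximum on the right is positive and the ratio of the two maxima tends to $\infty$ as $r\downarrow0$. The curve is bounded. By (D2), it extends analytically to $r=0$ after $r$ is replaced by a power of $r$.

The function $Q(r,\tau):=P(\chi(r),\tau)$ is analytic on a rectangle around $\{0\}\times[0,1]$, and it is not identically zero. Let $j$ be the least order for which $Q_j:=\partial_r^jQ(0,\cdot)/j!$ is not identically zero on $[0,1]$. Then $r^{-j}Q(r,\cdot)\to Q_j$ in $C^1[0,1]$. So the ratio has a finite limit, which is a contradiction. This proves (A.1).

Let $\bar P:=\max_\tau P(\chi,\tau)$ be attained at $\tau_0$. By (A.1), $P(\chi,\tau)\ge\bar P\,(1-B|\tau-\tau_0|)_+$. The integral of this lower bound over $[0,1]$ is least when $\tau_0$ is an endpoint, so $\int_0^1P\,d\tau\ge\bar P/(2B)$. By Taylor's formula, the bracket in (2.2) equals

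$$\int_0^1(1-\tau)\,d^\top\nabla_{yy}^2h(x,y+\tau d)\,d\ \mathrm d\tau\ \ge\ \frac14\int_0^1P(\chi,\tau)\,\mathrm d\tau\ \ge\ \frac{P(\chi,0)}{8B}.$$

For the first inequality, we kept only the interval $[0,\tfrac12]$. Thus (2.2) holds with $\kappa=8B$, where $B$ is the largest constant among the $q+1$ functions. ∎

### B Proof of Lemma 4.1

Suppose that no such point exists. By Gordan's theorem, each point of the compact set $E\cap\{F\le b\}$ has a direction that strictly increases $F$ and all active $G_j$, and strictly decreases all active $c_i$. The same direction works at nearby points. A partition of unity gives a smooth, compactly supported vector field $V$ with these properties on the whole set.

By compactness, there is $\eta>0$ such that $G_j(x^0)<-\eta$ for all $j$ and, on $E\cap\{F\le b+\eta\}$,

$$\nabla F^\top V\ge\eta,\qquad\nabla G_j^\top V>0\ \text{ if }G_j\ge-\eta,\qquad\nabla c_i^\top V<0\ \text{ if }c_i=0. \tag{B.1}$$

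Define the cutoff

$$\chi:=\Big(\min\Big\{1,\ \frac{b+\eta-F}\eta,\ \min_j\frac{-G_j}\eta\Big\}\Big)_+,$$

and let $\phi_\tau$ be the flow of the Lipschitz field $\chi V$.

The set $E$ is forward invariant. Indeed, a trajectory that starts in $E$ at a zero of $\chi$ is constant. Any other trajectory starting in $E$ never meets a zero of $\chi$, by uniqueness, so it satisfies $G<0$ and $F<b+\eta$. By the last inequality in (B.1), it cannot leave $\{c\le0\}$.

It also follows from (B.1) that $F$ is nondecreasing along trajectories in $E$. Moreover, once $G_j>-\eta$, this inequality persists.

Fix $T>0$, and let $h(x)$ be the $x$-component of $\phi_T(x,\sigma(x))$. The map $h:X\to X$ is continuous. It fixes the boundary of $X$, where $\chi=0$. Extend it to $\mathbb R^n$ by the identity. Brouwer's theorem, applied to the bounded continuous map $x\mapsto x^0+x-h(x)$, gives a point $x$ with $h(x)=x^0$. This point lies in $X$.

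The trajectory from $(x,\sigma(x))$ ends at a point of $E$ over $x^0$. There $F\le b$ and $G_j<-\eta$ for all $j$. By the two monotonicity properties, $F\le b$ and $G_j\le-\eta$ along the entire trajectory. So $\chi=1$ along it, and (B.1) gives

$$b\ge\min_EF+\eta T.$$

This is false for large $T$. ∎
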